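# Random Erasure and Error Decoding of Optimal Locally Repairable Codes: The Gap to Partial MDS Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzbaur, Puchinger, and Wachter-Zeh showed that, for a range of parameters, interleaved partial MDS (PMDS) codes correct almost all patterns of $n-k-1$ errors. This work studies how much of that result remains for an arbitrary linear distance-optimal locally repairable code (LRC) with disjoint repair sets of size $n_l=r+\varrho-1$. It is shown that on random erasures every such code, over any field, obeys the bound known for random global parities over a field of size $Q$, where the real number $Q>1$ solves $1+Q+\dots+Q^{r-1}=n_l$. Its expected loss in rank against a PMDS code is therefore $O(rn_l/(\varrho-1))$, independently of the length. Under the conditions of the PMDS result, with $k,d=\Omega(n)$ and $r\log n=o(n)$, every optimal LRC with interleaving order $n-k$ corrects $n-k-O(r\log n)$ random errors with high probability.

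The second part gives examples showing that, for a fixed local rate and the worst distribution of erasures among the repair sets, the bound on the loss is tight up to a constant factor. For fixed rates and long repair sets, all optimal LRCs achieve capacity if the number of repair sets grows. For every fixed number of at least two repair sets, some optimal LRCs with $k\equiv1\pmod r$ do not, whereas all with $r\mid k$ and at most nine repair sets do.

## I. Introduction

Storage systems use codes with locality so that a failed node can be rebuilt from a few others. Two notions of optimality are common. An *optimal LRC* meets the Singleton-like bound on the minimum distance [2], [3]. Such codes exist over fields of linear size, the best-known example being the Tamo–Barg codes [4]. A *PMDS*, or *maximally recoverable*, code [5], [6] corrects every erasure pattern that any code with the same repair sets and dimension can correct. This is more expensive. The general construction of [7] has a field size exponential in the locality $r$, and for some parameters fields of linear size are known not to suffice [8].

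The stronger property also helps against errors. Holzbaur, Puchinger, and Wachter-Zeh [1, Sec. V] applied the decoder of Metzner and Kapturowski [9] to interleaved PMDS codes. They proved that, under suitable conditions, it corrects $n-k-1$ random errors with probability tending to one, which can be far beyond the minimum distance $d$. Their analysis rests on the exact description of the information sets of a PMDS code. For a general optimal LRC no such description is available, and the guarantee of [9] is $d-2$ errors. This raises the question of how far their result can be improved by weakening the PMDS assumption.

The closest earlier result is due to Tamo, Papailiopoulos, and Dimakis [10]. They showed that a particular family of optimal LRCs, which are in fact PMDS, corrects almost all patterns of $n-k$ erasures. Mazumdar [11] studied the best rate that *some* LRC attains on the erasure channel. Balaji and Kumar [12] relaxed the PMDS property by requiring it for one puncturing pattern only. General results on random erasures rely either on symmetry [13], which an optimal LRC need not have, or on the distance alone, which over large fields guarantees only about $d$ erasures (see, e.g., [14]). We know of no earlier result that brings *every* optimal LRC close to the PMDS limit.

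**Our Contribution:** All codes in this work are linear and have $\mu$ disjoint repair sets of size $n_l=r+\varrho-1$. Let $h=\mu r-k$ be the number of global parities. Let $w$ be the number of erasures that remain after discounting up to $\varrho-1$ in each repair set. A PMDS code corrects a pattern exactly when $w\le h$.

Now fix the number of erasures in each repair set and choose their positions at random. We prove that every optimal LRC then fails with probability at most
$$\frac{Q^{\,w-h}}{Q-1},\qquad\text{where } 1+Q+\dots+Q^{r-1}=n_l .$$
Neither the field nor the number of repair sets appears in this bound. It also holds for every concatenation of MDS codes. We use it to extend the decoding result of [1] to all optimal LRCs with $k,d=\Omega(n)$ and $r\log n=o(n)$, at the cost of $O(r\log n)$ errors.

We then show by examples that a loss is unavoidable. Product codes of local rate at least $1/2$ and constant outer rate match our bound on the expected loss in rank up to a constant factor. For a fixed local rate, so do certain optimal LRCs with $k\equiv 1\pmod r$. When $\mu$ is fixed, the latter codes miss capacity by a constant.

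For optimal LRCs with $r\mid k$, the case considered in [1], we have no matching example. We prove that such codes cannot miss capacity by a constant when $\mu\le9$, and in some further cases. The general case of fixed $\mu\geq 10$ and $r\mid k$ remains open.

**Structure of the Paper:** Section II fixes the notation. Section III proves the bounds for erasures, and Section IV applies them to interleaved error decoding. Section V contains the examples and the asymptotic results.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Let $\mathcal C$ be a linear $[n,k,d]$ code over $\mathbb F_q$. The *rank* $\operatorname{rk}(S)$ of a set $S\subseteq[n]$ is the rank of the corresponding columns of a generator matrix. For $\mathcal E\subseteq[n]$, let $\mathcal C(\mathcal E)$ be the subcode of words that vanish outside $\mathcal E$, and put
$$f(\mathcal E)=\dim\mathcal C(\mathcal E)=k-\operatorname{rk}([n]\setminus\mathcal E).$$
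The erasure pattern $\mathcal E$ is correctable if and only if $f(\mathcal E)=0$.

Two elementary facts are used throughout. First, removing a position from $\mathcal E$ lowers $f$ by one if the position lies in the support of $\mathcal C(\mathcal E)$, and leaves $f$ unchanged otherwise. Second, by the Singleton bound, a code of dimension $c\ge1$ and distance at least $d$ has at least $d+c-1$ positions in its support.

### A. Locally Repairable Codes

Let $r,\varrho\ge2$, and put
$$a=\varrho-1,\qquad n_l=r+a,\qquad n=\mu n_l .$$
The set $[n]$ is partitioned into repair sets $\mathcal R_1,\dots,\mathcal R_\mu$ of size $n_l$, and $\mathcal R_I=\bigcup_{j\in I}\mathcal R_j$.

**Definition 1.** An $[n,k,r,\varrho]$ *LRC* is a linear $[n,k]$ code in which the restriction of any codeword to any repair set is zero or has weight at least $\varrho$. It is *optimal* if it meets the bound of [2], [3], that is, if
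$$d=n-k+1-\sigma,\qquad \sigma=(\lceil k/r\rceil-1)\,a. \tag{1}$$

Any $r$ positions of a repair set determine the remaining ones, so a repair set has rank at most $r$. We put $h=\mu r-k$, so that $n-k=h+\mu a$. We do not assume $r\mid k$ unless stated.

### B. Partial MDS Codes

The *profile* of a pattern $\mathcal E$ is the vector of the numbers $e_j=|\mathcal E\cap\mathcal R_j|$. Its *load* is
$$w=w(\mathcal E)=\sum_{j=1}^\mu w_j,\qquad w_j=(e_j-a)^+ .$$
A *random pattern of a given profile* is chosen uniformly among all patterns with that profile. Its parts in different repair sets are independent.

The complement of $\mathcal E$ has rank at most $\sum_j\min\{r,n_l-e_j\}=\mu r-w$. Hence every LRC satisfies
$$f(\mathcal E)\ge (w-h)^+ . \tag{2}$$
An LRC is *PMDS* if every set of $k$ positions with at most $r$ in each repair set has rank $k$. Equivalently, (2) is an equality for all $\mathcal E$. We measure the deviation from this property as follows.

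**Definition 2.** The *defect* $\operatorname{def}(\mathcal C)$ of an LRC is the maximum, over all profiles, of $\mathbb E[f(\mathcal E)]-(w-h)^+$, where $\mathcal E$ is a random pattern of that profile.

Our main bound needs equality in (2) only for unions of repair sets.

**Definition 3.** An LRC is *block-MDS* if every union of $i$ repair sets has rank $\min\{ir,k\}$. Equivalently, $f(\mathcal R_I)=(r|I|-h)^+$ for all $I\subseteq[\mu]$.

**Lemma 1.** *Every optimal LRC is block-MDS. So is every concatenation of an $\mathbb F_q$-linear MDS code of length $\mu$ over the alphabet $\mathbb F_q^r$ with inner $[n_l,r]$ MDS codes, and in particular every product of two MDS codes.*

*Proof.* Let the code be optimal and $K=\lceil k/r\rceil$. Take any $K-1$ repair sets and $k-(K-1)r$ positions of one more. By (1) these are $n-d+1$ positions, so they have rank $k$. Thus any $K$ repair sets have rank $k$, and any $K-1$ have rank $(K-1)r$. Since each repair set has rank at most $r$, the claim follows.

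In a concatenation whose outer code has $K$ information symbols, any $K$ repair sets have rank $k=Kr$. The claim follows in the same way. ∎

### C. Interleaved Codes

A word of the $\ell$-interleaved code is an $\ell\times n$ matrix with rows in $\mathcal C$. An error of weight $t$ is a matrix $\mathbf E$ whose nonzero columns are indexed by a set $\mathcal E$ of size $t$. We assume $\ell\ge t$ and that these columns are independent and uniform in $\mathbb F_q^\ell\setminus\{0\}$. Then
$$\Pr[\operatorname{rk}\mathbf E<t]\le\sum_{i<t}q^{i-\ell}\le q^{t-\ell}. \tag{3}$$

Following [1], we call $\mathcal E$ *$(t+1)$-independent* if $f(\mathcal E\cup\{i\})=0$ for all $i\notin\mathcal E$. We use the following result of [1, Sec. V-A], which extends [9] and holds for every linear code. If $\mathcal E$ is $(t+1)$-independent and $\mathbf E$ has rank $t$, then the Metzner–Kapturowski algorithm returns the transmitted word in $O(\max\{\ell,n\}n^2)$ field operations.

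## III. Erasure Decoding of LRCs beyond their Minimum Distance

We first show that a random erasure pattern in one repair set behaves at least as well as a random subspace over a field of a certain real size. This allows us to replace the partially erased repair sets, one at a time, by repair sets that are erased completely or not at all.

### A. The Virtual Field Size

**Definition 4.** The *virtual field size* of the parameters $(r,\varrho)$ is the unique real $Q>1$ with $1+Q+\dots+Q^{r-1}=n_l$. We also put
$$\Lambda=\frac{r\,n_l}{2a}.$$

If $Q$ is a prime power, the projective space of $\mathbb F_Q^r$ has exactly $n_l$ points.

**Lemma 2.** *It holds that $1/(Q-1)\le1/\ln Q\le\Lambda$.*

*Proof.* Summing $Q^i+Q^{r-1-i}\le1+Q^{r-1}$ over $0\le i<r$ gives $Q^{r-1}\ge1+2a/r$. The inequality $\ln(1+x)\ge2x/(2+x)$ then yields $r\ln Q\ge2a/n_l$. Finally, $\ln Q\le Q-1$. ∎

For a real number $z$ with $1<z\le Q$, write $\langle x\rangle=(z^x-1)/(z-1)$.

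**Lemma 3.** *Let $\mathcal B\subseteq\mathbb F_q^{n_l}$ be a linear code of dimension $b\geq 0$ whose nonzero words have weight at least $\varrho$. Let $X$ be a uniformly random subset of $[n_l]$ of size $a+v$, where $0\le v\le r$. Then*
$$\mathbb E\,\langle\dim\mathcal B(X)\rangle\le\frac{\langle b\rangle\langle v\rangle}{\langle r\rangle}.$$

*Proof.* We use downward induction on $v$. For $v=r$ both sides equal $\langle b\rangle$.

Fix a set $X$ of size $a+v$ with $v\ge1$, and let $c=\dim\mathcal B(X)$. Remove a uniformly random element from $X$, and let $c'$ be the new dimension. It suffices to prove
$$\mathbb E\,\langle c'\rangle\le\frac{\langle c\rangle\langle v-1\rangle}{\langle v\rangle}. \tag{4}$$
This is clear for $c=0$. For $c\ge1$, the support of $\mathcal B(X)$ has at least $a+c$ elements. Hence $c\le v$, and $c'=c$ with some probability $\pi\le(v-c)/(a+v)$. Otherwise $c'=c-1$.

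On the integers $x\ge0$, the function $\langle x\rangle-x=\sum_{i<x}(z^i-1)$ is nonnegative and nondecreasing. At $x=r$ it is at most $a$, because $z\le Q$. Therefore $v-c\le\langle v-c\rangle$ and $\langle v\rangle\le a+v$, which gives $\pi\le\langle v-c\rangle/\langle v\rangle$. It follows that
$$\mathbb E\,\langle c'\rangle=\langle c-1\rangle+\pi z^{c-1}\le\frac{\langle c-1\rangle\langle v\rangle+z^{c-1}\langle v-c\rangle}{\langle v\rangle}.$$
Multiplied by $(z-1)^2$, the numerator equals
$$(z^{c-1}-1)(z^v-1)+(z-1)(z^{v-1}-z^{c-1})=(z^c-1)(z^{v-1}-1).$$
This proves (4). ∎

Following the support of a subcode while positions are revealed is a known technique for the erasure channel; see Didier [15]. For a prime power $z$, the right-hand side of Lemma 3 is the expected number of projective points that a fixed $b$-dimensional subspace of $\mathbb F_z^r$ shares with a random $v$-dimensional one. The lemma thus plays the role of Thommesen's average over random inner codes [16], although the code is fixed and only the pattern is random.

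### B. A Bound Independent of the Code Length

**Theorem 4.** *Let $\mathcal C$ be a block-MDS LRC over any finite field, for instance an optimal LRC. Let $\mathcal E$ be a random pattern of any given profile, and let $w$ be its load. Then*
$$\mathbb E\big[Q^{f(\mathcal E)}\big]\le1+Q^{\,w-h}.$$

*Proof.* Let $1<z\le Q$ and $\theta_j=\langle w_j\rangle/\langle r\rangle\in[0,1]$. Fix $j$ and any set $\mathcal E'$ disjoint from $\mathcal R_j$. Let $\mathcal B$ be the projection of $\mathcal C(\mathcal E'\cup\mathcal R_j)$ onto $\mathcal R_j$. The kernel of this projection is $\mathcal C(\mathcal E')$, so
$$f(\mathcal E'\cup X)=f(\mathcal E')+\dim\mathcal B(X)\qquad\text{for all }X\subseteq\mathcal R_j .$$

Let $X$ be a uniformly random subset of $\mathcal R_j$ of size $e_j$. If $e_j\ge a$, Lemma 3 gives
$$\mathbb E\,z^{\dim\mathcal B(X)}\le1-\theta_j+\theta_jz^{\dim\mathcal B}.$$
If $e_j<a$, the same holds because $\mathcal B(X)=\{0\}$. Multiplying by $z^{f(\mathcal E')}$ yields
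$$\mathbb E\,z^{f(\mathcal E'\cup X)}\le(1-\theta_j)\,z^{f(\mathcal E')}+\theta_j\,z^{f(\mathcal E'\cup\mathcal R_j)}.$$

Thus, whatever is erased elsewhere, the mean of $z^f$ does not decrease if we replace $X$ by $\mathcal R_j$ with probability $\theta_j$ and by the empty set otherwise. The repair sets are independent, so we can make this replacement for $j=1,\dots,\mu$ in turn. We obtain
$$\mathbb E\,z^{f(\mathcal E)}\le\mathbb E\,z^{f(\mathcal R_I)}=\mathbb E\,z^{(r|I|-h)^+}, \tag{5}$$
where $I$ contains each $j$ independently with probability $\theta_j$. Finally, $z^{x^+}\le1+z^x$ and
$$\mathbb E\,z^{r|I|}=\prod_j\big(1+\theta_j(z^r-1)\big)=\prod_jz^{w_j}=z^w .$$
Setting $z=Q$ proves the theorem. ∎

For comparison, impose $h$ uniformly random parity checks on a direct sum of local MDS codes over $\mathbb F_q$. The mean of $q^{f(\mathcal E)}$ is then $1+(q^w-1)q^{-h}$.

**Corollary 5.** *In the setting of Theorem 4,*
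$$\Pr\big[f(\mathcal E)\ne(w-h)^+\big]\le\frac{Q^{-|w-h|}}{Q-1}\le\Lambda\,e^{-|w-h|/\Lambda}. \tag{6}$$
*For $w\le h$, this bounds the probability that $\mathcal E$ is not correctable. Moreover,*
$$\operatorname{def}(\mathcal C)\le\min\Big\{\Lambda\ln2,\ \frac{r\sqrt\mu}{4}\Big\}. \tag{7}$$

*Proof.* By (2), $\xi=f(\mathcal E)-(w-h)^+$ is a nonnegative integer. Theorem 4 gives $\mathbb E\,Q^\xi\le1+Q^{-|w-h|}$. Markov's inequality for $Q^\xi-1$ and Lemma 2 give (6). Jensen's inequality gives $\mathbb E\,\xi\le\ln2/\ln Q\le\Lambda\ln2$.

For the second term in (7), subtract one from both sides of (5), divide by $z-1$, and let $z\to1$. This gives $\mathbb Ef(\mathcal E)\le\mathbb E(r|I|-h)^+$ with $\theta_j=w_j/r$. Now $r|I|$ has mean $w$ and variance at most $r^2\mu/4$. Hence
$$\mathbb E\,\xi\le\mathbb E(r|I|-w)^+=\tfrac12\,\mathbb E\big|r|I|-w\big|\le \frac{r\sqrt\mu}4.\qquad∎$$

For short repair sets, the difference from a PMDS code therefore vanishes even at the decoding threshold.

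**Corollary 6.** *Fix $r$, $\varrho$, and $p\in(0,1)$, and erase each position independently with probability $p$. The failure probability of any block-MDS LRC exceeds that of a PMDS code with the same parameters by $O(n^{-1/2})$, uniformly in the dimension, the field, and the code.*

*Proof.* The load is a sum of $\mu$ independent copies of a bounded, nonconstant random variable. By the Berry–Esseen theorem, it takes each value with probability $O(\mu^{-1/2})$. Given its profile, the pattern is uniform. By (6), the difference of the failure probabilities is at most
$$\sum_{v\le h}\Pr[w=v]\,\frac{Q^{v-h}}{Q-1}=O(\mu^{-1/2}).\qquad∎$$

### C. An Improved Margin for Optimal LRCs

By (6), a margin $h-w$ of order $\Lambda\log\Lambda$ suffices. For $\varrho=2$ this is of order $r^2\log r$. So far we have used only the block-MDS property. When $k=O(d)$, the minimum distance of an optimal LRC saves a factor of $r$.

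**Theorem 7.** *Let $\mathcal C$ be an optimal LRC, let $0<\varepsilon<1$, and let $\Delta$ be an integer with*
$$\Delta\ge9\Big(1+\frac kd\Big)\,r\ln\frac{2r}{\varepsilon}.$$
*For every $t$, a uniformly random set $\mathcal E$ of size $t$ satisfies*
$$\Pr\big[w(\mathcal E)\le h-\Delta\ \text{ and }\ f(\mathcal E)>0\big]\le\varepsilon .$$

*Proof.* We may assume $\Delta\le h$. If $a>r$, then $\Lambda<r$ and the claim follows from (6). So let $a\le r$.

Starting from $[n]$, remove uniformly random positions one at a time. The set of size $t$ in this chain is distributed as $\mathcal E$. Each removal lowers the load by zero or one. For $0\le v\le\mu r$, let $\mathcal E^{(v)}$ be the first set of the chain with load $v$. Every set of the chain with load at most $h-\Delta$ is contained in $\mathcal E^{(h-\Delta)}$. It is therefore enough to bound $\Pr[f(\mathcal E^{(h-\Delta)})>0]$.

*The starting point.* Put $L=\min\{k,\lceil\Lambda\ln(2\Lambda/\varepsilon)\rceil\}$. The process is invariant under permutations within the repair sets, so $\mathcal E^{(h+L)}$ is uniform given its profile. If $L<k$, then (6) shows that $f(\mathcal E^{(h+L)})=L$ except with probability $\varepsilon/2$. If $L=k$, this holds with certainty.

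*One step.* Condition on the chain up to $\mathcal E^{(v)}$, and suppose that $c=f(\mathcal E^{(v)})>0$. Call a position of $\mathcal E^{(v)}$ *heavy* if its repair set contains more than $a$ positions of $\mathcal E^{(v)}$. The load drops when the first heavy position is removed, and this position is uniform among the heavy ones.

The support of $\mathcal C(\mathcal E^{(v)})$ consists of heavy positions and has size $s\ge d+c-1$. Since $c\ge|\mathcal E^{(v)}|-(n-k)$, equation (1) gives $|\mathcal E^{(v)}|-s\le\sigma$. Hence $f(\mathcal E^{(v-1)})=c-1$ with probability at least
$$\frac{s}{s+\sigma}\ge\frac1{1+\beta},\qquad\beta=\frac\sigma d .$$

*Many steps.* Let $G$ be the number of failures before the $L$-th success in independent trials with success probability $1/(1+\beta)$. Starting from $f=L$, the probability that $f$ is still positive after $L+\Delta$ steps is at most $\Pr[G>\Delta]$. For $u=1+\frac1{2(1+\beta)}$ we have
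$$\mathbb E\,u^G=\big(1-\beta(u-1)\big)^{-L}\le e^{\beta L/(1+\beta)},\qquad\ln u\ge\frac1{3(1+\beta)} .$$
By Markov's inequality, $\Pr[G>\Delta]\le\varepsilon/2$ whenever
$$\Delta\ge3\beta L+3(1+\beta)\ln(2/\varepsilon). \tag{8}$$
From $\sigma\le ka/r$ and $a\le r$ we get $\beta\le k/d$, $\beta\Lambda\le rk/d$, and $\Lambda\le r^2$. The right-hand side of (8) is thus at most
$$3\Big(1+\frac kd\Big)(r+1)\ln\frac{2r^2}\varepsilon\le9\Big(1+\frac kd\Big)r\ln\frac{2r}\varepsilon .\qquad∎$$

## IV. Error Decoding of Interleaved Optimal LRCs

We now turn the bounds for erasures into bounds for errors. Neither the code nor the decoder has to be changed.

**Theorem 8.** *Consider an $\ell$-interleaved LRC and an error of weight $t<n$ as in Section II-C. Let $P_{\rm fail}$ be the probability that the Metzner–Kapturowski algorithm does not return the transmitted word.*

1. *If the code is block-MDS and $\mathcal E$ is a random pattern of a given profile with load $w<h$, then*
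$$P_{\rm fail}\le(n-t)\frac{Q^{\,w+1-h}}{Q-1}+q^{t-\ell}.$$
2. *If the code is optimal, $\mathcal E$ is a uniformly random set of size $t$, $0<\varepsilon<1$, and $\Delta=\lceil9(1+k/d)\,r\ln(2rn/\varepsilon)\rceil$, then*
$$P_{\rm fail}\le\Pr[w(\mathcal E)\ge h-\Delta]+\varepsilon+q^{t-\ell}.$$

*Proof.* By (3), it remains to bound the probability that there is a *bad* position, meaning some $i\notin\mathcal E$ with $f(\mathcal E\cup\{i\})>0$.

For part 1, add to $\mathcal E$ a uniformly random position of $\mathcal R_j\setminus\mathcal E$. The result is a random pattern of a fixed profile with load at most $w+1\le h$. By (6), the expected number of bad positions in $\mathcal R_j$ is at most $(n_l-e_j)Q^{w+1-h}/(Q-1)$. Summing over $j$ gives the claim.

For part 2, add a uniformly random position of $[n]\setminus\mathcal E$. The result is a uniformly random set of size $t+1$. If $w(\mathcal E)<h-\Delta$ and a bad position exists, then with conditional probability at least $1/n$ this set is uncorrectable and has load at most $h-\Delta$. Now apply Theorem 7 with $\varepsilon/n$ in place of $\varepsilon$. ∎

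The two conditions in (9) below follow from those under which [1, Sec. V-C] shows that PMDS codes correct $n-k-1$ errors.

**Corollary 9.** *Consider any family of optimal LRCs with $k,d=\Omega(n)$ and $r\log n=o(n)$. Suppose that for some constants $C_1,C_2>1$,*
$$\binom{n_l}{r+1}^{\frac1{r+1}}\frac kn\le\frac1{C_1},\qquad r+1\ge\frac{C_2\ln n}{\ln C_1}. \tag{9}$$
*With interleaving order $\ell=n-k$, these codes correct $n-k-O(r\log n)$ uniformly random errors with probability tending to one, using $O(n^3)$ field operations.*

*Proof.* Apply part 2 of Theorem 8 with $\varepsilon=1/n$ and $t=n-k-\Delta-1$. Then $\Delta=O(r\log n)=o(k)$ and $q^{t-\ell}\to0$. If $e_j\ge a$ for all $j$, then $w=t-\mu a=h-\Delta-1$. Otherwise some repair set contains $r+1$ error-free positions. This has probability at most
$$\mu\binom{n_l}{r+1}\Big(\frac{n-t}n\Big)^{r+1}\le n\Big(\frac{1+o(1)}{C_1}\Big)^{r+1}\le n^{1-C_2+o(1)}\to0.\qquad∎$$

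In particular, take $\varrho=2$, any fixed rate in $(0,1)$, and $r=\Theta(\log n)$ with a sufficiently large constant. Interleaved Tamo–Barg codes over fields of size $O(n)$ then correct $n-k-O(\log^2n)$ random errors. Their minimum distance is only $n-k-\Theta(n/\log n)$.

**Example 10.** The parameters $[1023,99,3,9]$ appear in [1, Table I] and are attained by a Tamo–Barg code over $\mathbb F_{1024}$. Here $d=669$, $h=180$, and $Q=(\sqrt{41}-1)/2>2.7$. The guarantee of [9] is $667$ errors, and the limit for PMDS codes is $n-k-1=923$.

Take any profile with $t=904$ errors and at least eight in each repair set, so that $w=160$. For every optimal LRC with these parameters, part 1 of Theorem 8 gives $P_{\rm fail}<5\cdot10^{-7}+q^{t-\ell}$.

## V. Locally Repairable Codes with a Large Defect

This section shows that the loss against PMDS codes cannot be removed. We first treat block-MDS codes and then optimal LRCs.

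### A. Product Codes

**Theorem 11.** *Let $a\le r$ and $1\le K<\mu$. Let $\mathcal C$ be the product of an $[n_l,r]$ MDS row code and a $[\mu,K]$ MDS column code, with the rows as repair sets. Then*
$$\operatorname{def}(\mathcal C)\ge\frac1{576}\min\Big\{\Lambda,\ r\sqrt{\min\{K,\mu-K\}}\Big\}.$$

*Proof.* Put
$$s=\min\Big\{K,\ \mu-K,\ \max\big\{1,\lfloor(n_l/(22a))^2\rfloor\big\}\Big\}.$$
Leave $K-s$ rows unerased and erase $\mu-K-s$ rows completely. In $s$ of the remaining $2s$ rows leave $\lfloor r/2\rfloor$ random positions unerased, and in the other $s$ leave $\lceil r/2\rceil$. This profile has load $w=(\mu-K)r=h$.

The codewords that vanish on the $K-s$ unerased rows form a space of dimension $sr$, and each of their columns lies in a code of dimension $s$. Let $N_i$ be the number of unerased positions of column $i$ within the $2s$ partially erased rows. Vanishing at these positions imposes at most $\min\{N_i,s\}$ linear conditions. Since $\sum_iN_i=sr$,
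$$f(\mathcal E)\ge sr-\sum_{i=1}^{n_l}\min\{N_i,s\}=\sum_{i=1}^{n_l}(N_i-s)^+ .$$
Each $N_i$ is a sum of $2s$ independent Bernoulli variables with means in $[1/6,1/2]$, and $\mathbb EN_i=s-sa/n_l$.

If $s=1$, then $\mathbb E(N_i-s)^+\ge1/36$. If $s>1$, then $sa/n_l\le\sqrt s/22$. In this case let $Z=N_i-\mathbb EN_i$ and $V=\mathbb EZ^2\ge s/4$. We have $\mathbb EZ^4\le V+3V^2\le7V^2$, so Hölder's inequality gives
$$\mathbb E|Z|\ge V^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{s/28}.$$
Hence $\mathbb E(N_i-s)^+\ge\frac12\mathbb E|Z|-sa/n_l\ge\sqrt s/22$.

In both cases $\operatorname{def}(\mathcal C)\ge n_l\sqrt s/36$. Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, either $s=\min\{K,\mu-K\}$ or $\sqrt s\ge n_l/(32a)$. The claim follows from $n_l\geq r$ and $n_l^2/a\ge2\Lambda$. ∎

Suppose that the local rate is at least $1/2$ and that $K/\mu$ is bounded away from $0$ and $1$. By (7) and Theorem 11, the largest defect of a block-MDS code of dimension $Kr$ is then
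$$\Theta\Big(\min\Big\{\frac{r^2}{\varrho-1},\ r\sqrt\mu\Big\}\Big).$$
Both terms in (7) therefore have the right order.

### B. Optimal LRCs

Product codes are in general far from the bound (1). The next construction places short parity checks in an LRC without lowering its minimum distance. Its last step is the usual choice of a generic subcode, as in [6].

**Theorem 12.** *Let $1\le K<\mu$, $k=Kr+1$, and $\nu=\min\{\varrho,\lceil r/2\rceil\}$. For every prime power $q>k2^n$, there are an optimal $[n,k,r,\varrho]$ LRC $\mathcal C$ over $\mathbb F_q$ and disjoint sets $T_1,\dots,T_\nu$ of size $K+1$ such that every pattern satisfies*
$$f(\mathcal E)\ge w(\mathcal E)-h+N(\mathcal E)-1, \tag{10}$$
*where $N(\mathcal E)$ is the number of sets $T_i$ disjoint from $\mathcal E$. Moreover,*
$$\operatorname{def}(\mathcal C)\ge\frac\nu4\Big(\frac r{n_l}\Big)^2-1 .$$

*Proof.* Let $\mathcal D$ be the direct sum of $[n_l,r]$ Reed–Solomon codes on the repair sets. Choose disjoint sets $T_1,\dots,T_\nu$, each containing one position from each of $\mathcal R_1,\dots,\mathcal R_{K+1}$. Define linear forms on $\mathcal D$ by $\phi_i(c)=\sum_{x\in T_i}c_x$. They are linearly independent because $\nu\le r$. Let
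$$Z=\Big\{\sum_i\beta_i\phi_i:\ \sum_i\beta_i=0\Big\},$$
a space of dimension $\nu-1$. Let $\mathcal D'\subseteq\mathcal D$ be the subcode on which all forms in $Z$ vanish.

For $S\subseteq[n]$, let $L_S$ be the span of the coordinate forms on $\mathcal D$ indexed by $S$. Then $\dim L_S=\sum_j\min\{|S\cap\mathcal R_j|,r\}$, and the rank of $S$ in $\mathcal D'$ is
$$\dim L_S-\dim(L_S\cap Z). \tag{11}$$

We claim that (11) is at least $k$ whenever $|S|=Kn_l+1$. Call a repair set *full* if it contains at least $r$ positions of $S$.

- If at least $K+1$ repair sets are full, then $\dim L_S\ge k+r-1\ge k+\dim Z$.
- If at most $K-1$ are full, then $\dim L_S\ge|S|-(K-1)a=k+a\ge k+\dim Z$.
- If exactly $K$ are full, let $s\ge1$ be the number of positions of $S$ outside them. Then $\dim L_S=k+s-1$, and we need $\dim(L_S\cap Z)\le s-1$.

In the last case the inequality is clear for $s\ge\nu$, so let $s<\nu$. Choose $j\le K+1$ such that $\mathcal R_j$ is not full. The sets $S,T_1,\dots,T_\nu$ together occupy at most $s+\nu\le r$ positions of $\mathcal R_j$, so the coordinate forms at these positions are independent. If $\sum_i\beta_i\phi_i\in L_S$, then its component on $\mathcal R_j$ lies in $L_{S\cap\mathcal R_j}$. Hence $\beta_i=0$ unless $T_i\cap\mathcal R_j\subseteq S$. At most $s$ coefficients can be nonzero and they sum to zero, which proves the claim.

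Multiply a generator matrix of $\mathcal D'$ from the left by a matrix of indeterminates with $k$ rows. By the claim, each set $S$ of size $Kn_l+1$ contains $k$ columns whose determinant is a nonzero polynomial of degree $k$. The product of these polynomials has degree at most $k2^n<q$, so it is nonzero at some point over $\mathbb F_q$. We obtain a subcode $\mathcal C\subseteq\mathcal D'$ of dimension $k$ in which any $Kn_l+1$ positions have rank $k$. Its distance is at least $n-Kn_l$, which is the value in (1). So $\mathcal C$ is an optimal LRC.

Now let $S=[n]\setminus\mathcal E$. Then $\dim L_S=\mu r-w$. The space $L_S$ contains at least $N(\mathcal E)$ of the forms $\phi_i$, so $\dim(L_S\cap Z)\ge N(\mathcal E)-1$. The rank of $S$ in $\mathcal C$ is at most (11), and (10) follows.

Finally, leave $\mathcal R_1,\dots,\mathcal R_{K-1}$ unerased. In $\mathcal R_K$ and $\mathcal R_{K+1}$ leave $\lfloor(r+1)/2\rfloor$ and $\lceil(r+1)/2\rceil$ random positions unerased, and erase everything else. Then $w=h$ and $\mathbb EN\ge\nu r^2/(4n_l^2)$, which gives the bound on the defect. ∎

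For a fixed local rate $r/n_l\in(0,1)$ and $r\to\infty$, both $\nu$ and $\Lambda$ are $\Theta(r)$. The largest defect of an optimal LRC with $\mu$ repair sets is therefore $\Theta(r)$, uniformly in $\mu\ge2$.

### C. Asymptotic Behavior

The preceding examples use unbalanced profiles. We return to uniformly random patterns and consider long repair sets. Assume throughout that
$$n_l\to\infty,\qquad r/n_l\to R_l,\qquad k/n\to R,\qquad0<R<R_l<1. \tag{12}$$
An optimal LRC then has $d\ge n-kn_l/r=\Omega(n)$.

We say that a family *achieves capacity* if, for every $\varepsilon>0$, a uniformly random set of size $t=\lfloor n-k-\varepsilon n\rfloor$ is $(t+1)$-independent with probability tending to one. Such a family corrects $t$ random erasures and, with sufficient interleaving, $t$ random errors.

We use a standard consequence of Azuma's inequality [19]. If a function of a uniformly random set of given size changes by $O(1)$ when one element is exchanged, then it deviates from its mean by $\Omega(n)$ only with probability $e^{-\Omega(n)}$. The next lemma is a simple form of the known principle that a large minimum distance makes the erasure threshold sharp [17].

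**Lemma 13.** *Suppose that $d=\Omega(n)$ and that $\mathbb Ef(\mathcal E)=o(n)$ for a uniformly random set $\mathcal E$ of size $n-k$. Then the family achieves capacity.*

*Proof.* By concentration, $f(\mathcal E)\le\varepsilon d/4$ except with probability $e^{-\Omega(n)}$. Remove $n-k-t-1\ge\varepsilon n/2$ random positions. While $f>0$, each removal lowers $f$ with probability at least $d/n$. By Hoeffding's inequality, the resulting uniformly random set of size $t+1$ is correctable except with probability $e^{-\Omega(n)}$. As in the proof of Theorem 8, passing to $(t+1)$-independence costs a factor of at most $n$. ∎

**Theorem 14.** *Assume (12).*

1. *If $\mu\to\infty$, however slowly, then every family of optimal LRCs achieves capacity.*
2. *For all fixed $\mu>K\ge1$, there are a constant $c>0$ and a family of optimal LRCs with $k=Kr+1$ for which a uniformly random pattern of size $t\ge n-k-cn$ is uncorrectable with probability tending to one.*
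3. *Let $\mu>K\ge1$ be fixed, let $k=Kr$, and suppose that*
$$K(K-1)(\mu-K+1)<\mu(\mu+K-1). \tag{13}$$
*Then every family of optimal LRCs achieves capacity. Condition (13) holds if $\mu\le9$, if $K=\mu-1$, and if $K\le\sqrt\mu$.*

*Proof.* For part 1, let $\mathcal E$ be uniform of size $n-k$. Then $w-h=\sum_j(a-e_j)^+$. For large $n$, each $e_j$ has mean larger than $a$ and variance at most $n_l$. By (7),
$$\mathbb Ef(\mathcal E)\le\mu\sqrt{n_l}+r\sqrt\mu/4=o(n),$$
and Lemma 13 applies.

For part 2, take the codes of Theorem 12, for which $\nu=\Omega(n)$. Patterns of size $t>n-k$ are never correctable, so let $t\le n-k$. Then $\mathbb EN\ge(1-o(1))\,\nu R^{K+1}$. By concentration, $N-1>\frac12\nu R^{K+1}$ with probability tending to one. Since $w-h\ge t-(n-k)$, inequality (10) gives $f(\mathcal E)>0$ whenever $t\ge n-k-\frac12\nu R^{K+1}$.

Part 3 is proved in the Appendix. ∎

**Remark 15.** The failure in part 2 is not caused by the choice of decoder. Suppose that $\mathbf c\in\mathcal C(\mathcal E)$ has $c_i=1$, and let $\mathbf E_i$ be the $i$-th column of the error. Adding $\mathbf E_i\mathbf c$ to the transmitted matrix gives an interleaved codeword that is strictly closer to the received word. Nearest-codeword decoding therefore fails for every interleaving order.

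## VI. Conclusion

We compared optimal LRCs with PMDS codes on random patterns. Every optimal LRC satisfies the erasure bound of random global parities over a virtual field whose size depends only on $r$ and $\varrho$. As a result, the interleaved decoding guarantee of [1] extends to all optimal LRCs with $k,d=\Omega(n)$ and $r\log n=o(n)$, with a loss of $O(r\log n)$ errors. For a fixed local rate, the largest defect of an optimal LRC has order $r$. With a bounded number of repair sets, this can cost a constant fraction of the length.

Three questions remain open. The first is whether part 3 of Theorem 14 holds without condition (13). The second is the order of the largest defect of optimal LRCs when $\varrho$ is much smaller than $r$, where Theorem 12 gives only $\Omega(\varrho)$. The third is whether, on uniformly random patterns with many repair sets, the loss is smaller than the worst case over all profiles.

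## Appendix: Proof of Part 3 of Theorem 14

Put $m=\mu-K$, and let $\mathcal E$ be uniform of size $n-k$ with complement $Y$. By Lemma 13, it suffices to show that $\mathbb Ef(\mathcal E)=o(n)$. Suppose instead that $\mathbb Ef(\mathcal E)\ge\eta n$ along a subsequence, for some $\eta>0$.

Let $U$ be the set of positions in $\mathcal E$ whose generator columns lie in the span of the columns of $Y$. These are the positions of $\mathcal E$ outside the support of $\mathcal C(\mathcal E)$. Let $V$ be the set of positions $i\in Y$ whose columns lie in the span of the columns of $Y\setminus\{i\}$. We compare these two sets in the manner of extrinsic information transfer functions [18].

For a fixed position $i$, let $p_s$ be the probability that its column lies in the span of $s$ uniformly chosen other columns. Then $\Pr[i\in V]=\frac kn\,p_{k-1}$ and $\Pr[i\in U]=\frac{n-k}n\,p_k$. Since $p_{k-1}\le p_k$,
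$$\frac{\mathbb E|V\cap S|}{k}\le\frac{\mathbb E|U\cap S|}{n-k}\qquad\text{for every fixed }S\subseteq[n]. \tag{14}$$

*A typical event.* Let $b_j=f(\mathcal E)-f(\mathcal E\setminus\mathcal R_j)$, the dimension of the projection of $\mathcal C(\mathcal E)$ onto $\mathcal R_j$. Any $K$ repair sets determine the codeword, so $f(\mathcal E)$ is at most the sum of any $K$ of the $b_j$. Consequently, fewer than $K$ indices have $\mathbb Eb_j<\eta n/\mu$. Fix a set $J$ of $m+1$ indices with $\mathbb Eb_j\ge\eta n/\mu$.

Also, $\mathbb E|Y\cap\mathcal R_j|=Kr/\mu\le r-r/\mu$. By concentration, with probability $1-o(1)$ we have $b_j>0$ for all $j\in J$ and $|Y\cap\mathcal R_j|\le r$ for all $j$. The next two steps take place on this event.

*The set $U$ is small.* The support of $\mathcal C(\mathcal E)$ has at least $d$ positions, and more than $a$ in each $\mathcal R_j$ with $j\in J$. Hence $|U|\le\sigma$, and $|U\cap\mathcal R_j|\le e_j-a$ for $j\in J$.

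*The set $V$ is large.* Since $|Y|=k$ and $f(\mathcal E)>0$, the columns of $Y$ satisfy a nontrivial linear relation. Its support lies in $V$, so the columns of $V$ are dependent. We claim that $|V\cap\mathcal R_I|>r$ for every set $I$ of $m+1$ indices.

Otherwise, extend $V\cap\mathcal R_I$ to a set of $r$ positions of $\mathcal R_I$. Together with the other $K-1$ repair sets, this gives $n-d+1$ positions, which have rank $k$. In each of those $K-1$ repair sets keep only $r$ positions, including all positions of $V$. The rank does not change. We obtain $k$ independent columns that include the columns of $V$, a contradiction.

Averaging the claim over $I$ gives $|V|>\mu r/(m+1)$.

*Conclusion.* Let $\gamma=\mu/(K(m+1))$, and note that $\mathbb Ee_j-a=h/\mu$. Applying (14) to $S=[n]$ and to $S=\mathcal R_J$ gives
$$\frac\sigma{n-k}\ge\gamma-o(1),\qquad\frac h{n-k}\ge\gamma-o(1).$$
Since $\sigma=(K-1)a$ and $n-k=h+\mu a$, we have $(K-1)(n-k)=(K-1)h+\mu\sigma$. It follows that $K-1\ge\gamma(\mu+K-1)$, which contradicts (13).

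It remains to check the listed cases of (13). For $K=\mu-1$ it reads $\mu-2<\mu$. For $K\le\sqrt\mu$ its left-hand side is less than $\mu^2$. For $\mu\le9$ it is verified directly; the closest case is $\mu=9$, $K=6$, where it reads $120<126$. ∎
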